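# Noise in separate pathways takes a fixed share of the memory of a linear recurrent network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory capacity of a linear recurrent network has been expressed through the power spectral density (PSD) of the noise, assuming that input and noise have the same weight vector. That assumption is removed here, with three results. First, a formula is obtained for arbitrary input and noise weights; for a smooth positive PSD its error is bounded independently of the network. Second, if the input and $d-1$ noises enter a full-rank, exponentially forgetting $N$-node network through random weights, the capacity is $N/d+O(\log N)$, whatever the intensity and shape of a PSD bounded away from zero. The lower bound holds for every noise of bounded power. Third, the crossover between shared and separate weights is solved for ring networks. It occurs at an exponentially small mismatch of the weights.

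**Keywords:** memory capacity, correlated noise, input pathways, equipartition, RNN.

*Introduction.*—A physical system that stores a signal also stores the disturbances it receives, and the two compete for the same degrees of freedom. In a recurrent neural network (RNN), the part devoted to the signal is measured by the memory function (MF) and its sum, the memory capacity (MC) [1,2].

Without noise, the MC of a linear RNN equals its controllability rank, which is generically the number $N$ of nodes [1,3,4]. White noise injected independently into every node has been studied through both the MF and the Fisher information [5–8]. Other work has examined how memory is distributed over the components of a multidimensional input [9] and how structured input streams can be recovered [10].

Temporally correlated noise was treated by Guan, Kubota, Kuniyoshi, and Nakajima [11]. They gave the input and the noise the same weight vector and set the length of the input history equal to $N$. They obtained
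$$
M=\sum_{i=1}^N\frac1{1+r\lambda[C_v]_i}\ \ge\ \frac N{1+r},\tag{1}
$$
where $r$ is the noise-to-signal ratio and $\lambda[C_v]_i$ are the eigenvalues of the noise autocorrelation matrix. They deduced that certain noises, including $1/f^\beta$ noise with $\beta\ge1$, cost only $o(N)$. They left open the case of noise arriving through other pathways.

In this paper, we treat that case with the entire input history retained. We first extend Eq. (1) to arbitrary weights. We then prove our main result: pathways with random weights divide the memory equally, so that the PSD and the intensity drop out at leading order. To our knowledge, this law is new even for two white signals. Finally, we connect the two regimes and show that the bounds are sharp.

*Methods.*—The network has $d\ge2$ pathways and has been running since $t=-\infty$:
$$
x_{t+1}=Wx_t+w_1u_{t+1}+\sum_{i=2}^d w_iv_{i,t+1},\qquad x_t\in\mathbb R^N .
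$$
The spectral radius of $W$ is less than one. The input $u_t$ is i.i.d. with mean zero and variance one. The noise $v_t\in\mathbb R^{d-1}$ has mean zero and finite *power* $\sup_t\langle|v_t|^2\rangle$. Here $\langle\cdot\rangle$ is the expectation over signals, while $\mathbb P$ and $\mathbb E$ refer to random weights. The MF and MC are
$$
M[u_{-\tau}]=1-\min_{c\in\mathbb R^N}\langle(c^\top x_0-u_{-\tau})^2\rangle,\qquad M=\sum_{\tau\ge0}M[u_{-\tau}].
$$
For stationary noise, the PSD $S(\omega)$ is the density of the absolutely continuous part of the spectral measure. It includes the intensity, so scalar white noise of power $r$ has $S=r$. Integrals with no measure shown are over $d\omega/2\pi$.

A readout $c$ has the *response*
$$
F=(f_1,f_v),\qquad f_v=(f_2,\dots,f_d),\qquad f_i(k)=c^\top W^kw_i\quad(k\ge0).
$$
The responses form a subspace $\mathcal K$ of $(\ell^2)^d$. Its dimension $n\le N$ is the controllability rank. We write $\|\cdot\|$ for the $\ell^2$ norm and put $\hat F=\sum_kF(k)z^k$, with $z=e^{i\omega}$.

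*Results.*—First, we allow arbitrary weights and take $d=2$. Choose an orthonormal basis $F_1,\dots,F_n$ of $\mathcal K$ that diagonalizes the form $\|f_1\|^2$, with eigenvalues $q_j\in[0,1]$. These data do not depend on the noise. Set
$$
M^*=\sum_{j=1}^n\int\frac{q_j\,|\hat F_j(\omega)|^2}{q_j+(1-q_j)S(\omega)}.\tag{2}
$$

**Theorem 1.** *Fix a stationary noise uncorrelated with $u$. Suppose that $S\ge s$ and that all $q_j\ge q_0$, where $s,q_0\ge0$ are fixed and not both zero.*

*(a) If the autocovariance satisfies $\sum_k|k\,C(k)|<\infty$, then $|M-M^*|$ is bounded by a constant depending only on $S$ and $q_0$.*

*(b) For an arbitrary spectral measure, $M-M^*=o(N)$ uniformly over networks of spectral radius at most $\rho<1$.*

For shared weights and full rank, every $q_j$ equals $1/2$, and Eq. (2) becomes
$$
M^*=\int\frac{\chi(\omega)}{1+S(\omega)},\qquad \chi(\omega)=\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda_je^{i\omega}|^2},\tag{3}
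$$
where $\lambda_j$ are the eigenvalues of $W$. For bounded $S$, this special case follows from known Szegő theorems on spaces of rational functions [12–14].

Equation (1) describes the delay line, for which $\chi=N$. Once the whole history is kept, the MC does depend on the $\lambda_j$. Also, $\chi\ge N(1-\rho)/(1+\rho)$, so a fixed noise in the shared pathway costs $o(N)$ if and only if its spectrum is purely singular. The $1/f^\beta$ noises of Ref. [11] are not fixed in this sense, because they are renormalized for each $N$.

Second, we consider random pathways under two assumptions.

* **(A)** $\|W^k\|\le\kappa e^{-k/T}$ for all $k\ge0$. We call $T$ the forgetting time.
* **(B)** $\mathbb E|w_i|^2\le N$ for each $i$. Given all the other entries, each entry of $(w_1,\dots,w_d)$ has a unimodal density bounded by $1/\delta$, where $0<\delta\le1$.

Every stable $W$ satisfies (A) for some $\kappa$ and $T$. If $W$ is diagonalizable, $\kappa$ can be the condition number of its eigenvector matrix. Assumption (B) covers independent Gaussian or uniform weights. After a common rescaling, it also covers shared weights perturbed by independent errors of size about $\delta$. If $W$ has distinct eigenvalues, then $n=N$ almost surely.

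**Theorem 2 (equipartition).** *Assume (A) and (B). Let $r,s>0$ and $0<p<1$, and put*
$$
L=\log\frac{16d^2N^2\kappa\sqrt{1+T}}{\delta p}.
$$
*With probability at least $1-p$, the weights have both of the following properties.*

*(a) For every noise of power at most $r$, even if it is nonstationary or correlated with $u$,*
$$
M\ge\frac nd-\frac{d-1}{2d}\,T\log_+r-TL-2.\tag{4}
$$

*(b) For every stationary noise uncorrelated with $u$ whose PSD matrix satisfies $S\ge sI$,*
$$
M\le\frac nd+\frac{d-1}{2d}\,T\log_+\frac1s+TL+2.\tag{5}
$$

For fixed $T$, with $d,\kappa,1/\delta,r,1/s$ at most polynomial in $N$, we therefore have, with high probability,
$$
M=\frac nd+O(\log N).\tag{6}
$$
The lower bound in Eq. (1) tends to zero as $r$ grows. In Eq. (4), the intensity costs only an additive logarithm.

Equation (6) also applies to power-law noise $S\propto\max(|\omega|,1/N)^{-\beta}$ of power $r$, since then $S\ge r(\pi N)^{-\beta}$. Thus the $1/f^\beta$ noise found harmless in Ref. [11] takes half of the memory once it has its own pathway.

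At leading order, the lower bound on $S$ can be dropped.

**Corollary.** *Fix $d$, $T$, and a stationary noise uncorrelated with $u$ whose PSD is positive definite almost everywhere. Multiply the noise by any amplitude $b_N$ with $|\log b_N|=o(N)$. If (A) and (B) hold with $\log(\kappa/\delta)=o(N)$, then $(M-n/d)/N\to0$ in probability.*

Some condition on the noise is needed, because a sinusoid costs at most two units of memory.

The mechanism is an approximate symmetry. When $W^m$ is small, adding a large multiple of $W^mw_1$ to $w_2$ barely changes the distribution of the weights. Yet it adds a large shifted copy of $f_1$ to $f_2$ in every response. Apart from $m$ dimensions, no readout can be nearly noise-free for both choices of weights, so such readouts typically fill at most about half of $\mathcal K$. The algebraic counterpart is the classical fact that generic controllability indices are nearly equal [15]. That fact concerns only ranks and gives no estimate of $M$.

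Finally, we test these results on the ring $W=e^{-1/T}\Pi$, where $\Pi$ is the cyclic permutation matrix.

**Theorem 3.** *Let $g_1,\dots,g_d$ be independent standard Gaussian vectors, and let the noise be stationary and uncorrelated with $u$.*

*(a) Fix $T$, $a\ge0$, and a noise with $S\ge s>0$. For $d=2$, $w_1=g_1$, and $w_2=g_1+e^{-aN/T}g_2$,*
$$
\frac MN\to\frac{1-a_*}2+a_*\int\frac1{1+S},\qquad a_*=\min(a,1),\tag{7}
$$
*in probability.*

*(b) Fix $T$, $d$, and $a\in\mathbb R$. For $w_i=g_i$ and white noise with $S=e^{-2aN/T}I$, the ratio $M/N$ converges in probability to $(1+(d-1)a)/d$ clipped to $[0,1]$.*

*(c) Let $d=2$, $w_i=g_i$, and $T=T_N$. Then $\mathbb EM/N\to1/2$ for white noise of every fixed positive power if and only if $T_N=o(N)$.*

Equation (7) runs from equipartition at $a=0$ to the limit of Eq. (1) at $a=1$. By (b), the coefficient $(d-1)/2d$ is optimal in both Eqs. (4) and (5). By (c), a forgetting assumption is necessary. The $\log N$ term also cannot be removed under (A) and (B) (Sec. 4 of the Supplementary material).

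Two limitations remain. As in Ref. [11], the network is linear and the readout is exact and unregularized. State covariances are often very ill-conditioned [4], so finite-precision simulations need not reach the rank $n$. In addition, we do not know whether the error in Eq. (6) improves to $O(1)$ for i.i.d. Gaussian weights.

*Summary.*—We extended the PSD formula for the MC to unequal input and noise weights. For random weights, each pathway with a nondegenerate spectrum takes an equal share of the memory, and no noise of bounded power pushes the input more than logarithmically below its share. In a ring, the shared-weight value is recovered when the two weight vectors agree to within $e^{-N/T}$.

**References**

1. H. Jaeger, *Short term memory in echo state networks*, GMD Report 152 (2002).
2. J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Sci. Rep. **2**, 514 (2012).
3. L. Gonon, L. Grigoryeva, and J.-P. Ortega, Physica D **414**, 132721 (2020).
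4. G. Ballarin, L. Grigoryeva, and J.-P. Ortega, J. Mach. Learn. Res. **25** (2024), arXiv:2305.01457.
5. O. L. White, D. D. Lee, and H. Sompolinsky, Phys. Rev. Lett. **92**, 148102 (2004).
6. S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).
7. T. Haruna and K. Nakajima, arXiv:2605.24628.
8. J. Lee, arXiv:2609.39800.
9. M. Hermans and B. Schrauwen, *Memory in reservoirs for high dimensional input*, Proc. IJCNN (2010).
10. A. S. Charles, D. Yin, and C. J. Rozell, J. Mach. Learn. Res. **18**(7), 1 (2017).
11. J. Guan, T. Kubota, Y. Kuniyoshi, and K. Nakajima, *How noise affects memory in linear recurrent networks*, arXiv:2409.03187.
12. B. Ninness, H. Hjalmarsson, and F. Gustafsson, SIAM J. Control Optim. **37**, 429 (1999).
13. A. Böttcher, Integral Equations Operator Theory **78**, 407 (2014).
14. N. Miheisi and R. O'Loughlin, arXiv:2404.03087.
15. W. M. Wonham, *Linear Multivariable Control: A Geometric Approach* (Springer, 1985).
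16. W. Arveson, J. Funct. Anal. **122**, 333 (1994).
17. H. Stahl and V. Totik, *General Orthogonal Polynomials* (Cambridge University Press, 1992).
18. R. Lyons, Publ. Math. IHÉS **98**, 167 (2003).

# Supplementary material

Section 1 collects properties of the response space. Sections 2, 3, and 4 prove Theorems 1, 2, and 3. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

## 1. The response space

The readout with response $F$ is
$$
y_F=\sum_kf_1(k)u_{-k}+\xi_F,\qquad \xi_F=\sum_kf_v(k)\cdot v_{-k}.
$$
Let $X=\{y_F:F\in\mathcal K\}$. Let $P_U$ be the projection onto the closed span of the orthonormal variables $u_{-\tau}$, $\tau\ge0$. The MF is the squared norm of the projection of $u_{-\tau}$ onto $X$. Hence, for any orthonormal basis $(y_j)$ of $X$,
$$
M=\sum_j\langle(P_Uy_j)^2\rangle.\tag{S1}
$$
If the noise is uncorrelated with $u$, then $\langle(P_Uy_F)^2\rangle=\|f_1\|^2$ and $\langle y_F^2\rangle=\|f_1\|^2+\langle\xi_F^2\rangle$.

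The shift $(DF)(k)=F(k+1)$ corresponds to $c\mapsto W^\top c$. It therefore preserves $\mathcal K$, and its eigenvalues there are $n$ of the eigenvalues of $W$. When $n<N$, we define $\chi$ by summing over these $n$ eigenvalues.

**Lemma 1.** *Every orthonormal basis of $\mathcal K$ satisfies $\sum_j|\hat F_j|^2=\chi$.*

*Proof.* Write $DF_j=\sum_lG_{jl}F_l$, and let $B$ have rows $F_j(0)$. Then $F_j(k)$ is row $j$ of $G^kB$, and orthonormality gives $BB^\top=1-GG^\top$. For $|z|=1$ and $Y=1-zG$, this equals $Y+Y^*-YY^*$. Therefore
$$
\sum_j|\hat F_j|^2=\operatorname{tr}\big[Y^{-1}BB^\top (Y^*)^{-1}\big]=\operatorname{tr}\big[(Y^*)^{-1}+Y^{-1}-1\big]=\chi.\qquad\square
$$

**Lemma 2.** *If the spectral radius is at most $\rho=e^{-1/T}$, then every $F\in\mathcal K$ satisfies*
$$
\sum_{k\ge K}|f_v(k)|\le\sqrt{1+T}\;3^Ne^{-(K-N)/(2T)}\|f_v\|.\tag{S2}
$$
*Moreover, $\langle\xi_F^2\rangle\le8rN(1+T)\|f_v\|^2$ for every noise of power at most $r$.*

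*Proof.* Each $\hat f_i(z)$ is a polynomial of degree less than $N$ divided by $\prod_{j=1}^N(1-\lambda_jz)$. Put $b(z)=\prod_{j=1}^N(z-\bar\lambda_j)/(1-\lambda_jz)$. The function $\hat f_i/b$ is analytic on $|z|\ge1$, including infinity, and $|b|=1$ on the unit circle. Its quadratic mean on $|z|=R:=\rho^{-1/2}$ is thus at most $\|f_i\|$.

On that circle, each factor of $b$ has modulus at most $(R-\rho)/(1-\rho R)\le3\rho^{-1/2}$. Summing over $i\ge2$ gives
$$
\sum_k\rho^{-k}|f_v(k)|^2\le(9/\rho)^N\|f_v\|^2.
$$
Cauchy–Schwarz and $(1-\rho)^{-1}\le1+T$ yield (S2).

Now take $K=\lceil N+2NT\log3\rceil\le3N(1+T)$. Then
$$
\sum_k|f_v(k)|\le(\sqrt K+\sqrt{1+T})\|f_v\|\le\sqrt{8N(1+T)}\,\|f_v\|.
$$
Finally, $\langle\xi_F^2\rangle^{1/2}\le\sqrt r\sum_k|f_v(k)|$ by the triangle inequality. $\square$

## 2. The formula for arbitrary weights

Identify the complexification of $\mathcal K$ with a subspace of $L^2(\mathbb T;\mathbb C^2)$, with orthogonal projection $P$. Put $E=\operatorname{diag}(1,0)$ and $Q=PEP$. For a scalar function $\phi$, put $A(\phi)=P\phi P$.

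Let $\Gamma$ be the operator on $\mathcal K$ with quadratic form $\|f_1\|^2+\int|\hat f_2|^2d\mu$, where $\mu$ is the spectral measure of the noise. Then, using (S1),
$$
\Gamma\ge Q+s(1-Q)\ge\gamma:=\min\{1,\,q_0+(1-q_0)s\}>0,\qquad M=\operatorname{tr}(Q\Gamma^{-1}).
$$

### 2.1 Smooth spectra: proof of Theorem 1(a)

As in standard proofs of Szegő-type theorems [16], we use the fact that $P$ almost commutes with scalar multipliers.

The subspace $\mathcal K'=\{F\in\mathcal K:F(0)=0\}$ has codimension at most two in $\mathcal K$. So does $\bar z\mathcal K'=D\mathcal K'\subset\mathcal K$. Hence $(1-P)\bar zP$ and $(1-P)zP$ have rank at most two. It follows that $[P,z^k]$ has rank and trace norm at most $4|k|$, and
$$
\|[P,\phi]\|_1\le4\|\phi\|_{\mathcal A},\qquad \Big\|\sum_k\phi_kz^k\Big\|_{\mathcal A}:=\sum_k(1+|k|)|\phi_k|.\tag{S3}
$$

By hypothesis, $S$ belongs to the Banach algebra $\mathcal A$. Wiener's lemma for $\mathcal A$ states that an element without zeros on the circle is invertible. Thus $\psi_\zeta=1/(\zeta+(1-\zeta)S)$ is an analytic $\mathcal A$-valued function of $\zeta$ on a convex neighborhood of $[q_0,1]$. Fix a contour around $[q_0,1]$ in that neighborhood.

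Write $\equiv$ for equality up to an operator whose trace norm is bounded in terms of $S$ and $q_0$. By (S3), uniformly on the contour,
$$
\begin{aligned}
\Gamma A(\psi_\zeta)&\equiv P\psi_\zeta EP+PS\psi_\zeta(1-E)P\\
&\equiv A(\psi_\zeta)Q+A(S\psi_\zeta)(1-Q)\\
&=1+A\big((S-1)\psi_\zeta\big)(\zeta-Q).
\end{aligned}
$$
Multiply on the right by $(\zeta-Q)^{-1}$ and integrate. The last term becomes analytic and contributes zero. Therefore
$$
Z=\frac1{2\pi i}\oint A(\psi_\zeta)(\zeta-Q)^{-1}d\zeta
$$
satisfies $\Gamma Z\equiv1$, and so $Z\equiv\Gamma^{-1}$. Cauchy's formula gives $ZF_j=A(\psi_{q_j})F_j$, whence $\operatorname{tr}(QZ)=M^*$. $\square$

This argument applies to any finite-dimensional $D$-invariant space $\mathcal K$.

### 2.2 General spectra: proof of Theorem 1(b)

Constants $C$ depend only on $\rho$, $\gamma$, and $\mu$. Note that $\chi\le CN$.

We first remove the singular part $\mu_s$. It contributes $J^*J$ to $\Gamma$, where $J:\mathcal K\to L^2(\mu_s)$ sends $F$ to $\hat f_2$. Given $0<\varepsilon<1$, choose a trigonometric polynomial $\phi$ with
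$$
\int|\phi|^2d\mu_s+\int|1-\phi|^2\le\varepsilon^4.
$$
This is possible because trigonometric polynomials are dense in $L^2(\mu_s+d\omega)$. The rank of $[P,\phi]$ is bounded independently of $N$, so $J$ differs from $\phi J+JA(1-\phi)$ by an operator of bounded rank. By Lemma 1,
$$
\|\phi J\|_1\le\sqrt N\|\phi J\|_2\le CN\varepsilon^2,\qquad \|JA(1-\phi)\|_1\le\|J\|_2\|(1-\phi)P\|_2\le CN\varepsilon^2.
$$
Hence at most $k=CN\varepsilon+O_\varepsilon(1)$ singular values of $J$ exceed $\varepsilon$. Removing $J^*J$ then changes $M$ by at most $k/\gamma+N\varepsilon^2/\gamma^2$. Since $\varepsilon$ is arbitrary, the change is $o(N)$.

Next, replace $S$ by a Fejér mean $S'$, which also satisfies $S'\ge s$. By Lemma 1, $\Gamma$ changes by at most $\int|S-S'|\chi$ in trace norm. Both $M$ and $M^*$ therefore change by at most $CN\int|S-S'|$. This integral can be made arbitrarily small, and part (a) applies to $S'$. $\square$

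## 3. Equipartition

Write $w=(w_1,\dots,w_d)$. For $\eta>0$, let $\nu_\eta(w)$ be the number of positive eigenvalues of the form $\|f_1\|^2-\eta^2\|f_v\|^2$ on $\mathcal K$. The form is nonnegative on a subspace of dimension $\nu_\eta$ and nonpositive on a subspace of codimension $\nu_\eta$.

Fix an integer $m\ge0$ and put $\ell=2d\eta$. For $2\le i\le d$, define the shears
$$
\Phi_i:\ w_1\mapsto w_1+\ell W^mw_i,\qquad \Psi_i:\ w_i\mapsto w_i+\ell W^mw_1,
$$
each leaving the other vectors unchanged. On responses, $\Phi_i^t$ replaces $f_1$ by $f_1+t\ell D^mf_i$, and $\Psi_i^t$ replaces $f_i$ by $f_i+t\ell D^mf_1$. These are linear bijections between response spaces, so they preserve $n$. We will use that $\|D^mf\|=\|f\|$ whenever $f(k)=0$ for $k<m$.

### 3.1 Two deterministic inequalities

**Lemma 3.** *For all $w$ and all integers $t_2,\dots,t_d\ge1$,*
$$
\nu_\eta(w)+\sum_{i=2}^d\nu_\eta(\Phi_i^{t_i}w)\ge n-(d-1)m,\tag{S4}
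$$
$$
\nu_{1/\eta}(w)+\sum_{i=2}^d\nu_{1/\eta}(\Psi_i^{t_i}w)\le n+(d-1)m.\tag{S5}
$$

*Proof of (S4).* There are subspaces $V_1,\dots,V_d\subset\mathcal K$, whose codimensions are the terms on the left, such that
$$
\|f_1\|\le\eta\|f_v\|\ \text{ on }V_1,\qquad \|f_1+t_i\ell D^mf_i\|\le\eta\|f_v\|\ \text{ on }V_i\quad(i\ge2).
$$
Let $V_0=\{F\in\mathcal K:f_v(k)=0\text{ for }k<m\}$, which has codimension at most $(d-1)m$.

Suppose $F$ lies in all of $V_0,\dots,V_d$. For each $i\ge2$, the triangle inequality gives $\ell\|f_i\|\le2\eta\|f_v\|$, that is, $\|f_i\|\le\|f_v\|/d$. This forces $f_v=0$, and then $f_1=0$. The intersection is trivial, so the codimensions sum to at least $n$.

*Proof of (S5).* Let $e_i$ be the coordinate vector of noise pathway $i$. There are subspaces $V_1,\dots,V_d\subset\mathcal K$, whose dimensions are the terms on the left, such that
$$
\|f_v\|\le\eta\|f_1\|\ \text{ on }V_1,\qquad \|f_v+t_i\ell(D^mf_1)e_i\|\le\eta\|f_1\|\ \text{ on }V_i\quad(i\ge2).
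$$
For $i\ge2$, shrink $V_i$ by imposing $f_1(k)=0$ for $k<m$. This removes at most $(d-1)m$ dimensions in total. It suffices to show that the resulting sum is direct.

Suppose $\sum_iF^{(i)}=0$ with $F^{(i)}\in V_i$. Put $\alpha_i=\|f_1^{(i)}\|$ and $\alpha=\sum_{i\ge2}\alpha_i$. The first component gives $\alpha_1\le\alpha$. Component $j\ge2$ gives
$$
t_j\ell D^mf_1^{(j)}=\big(f_j^{(j)}+t_j\ell D^mf_1^{(j)}\big)+\sum_{i\ne j}f_j^{(i)}.
$$
Hence $\ell\alpha_j\le\eta(\alpha_1+\alpha)\le2\eta\alpha$. Summing over $j$ yields $\alpha\le(d-1)\alpha/d$, so every $\alpha_i$ vanishes. The inequalities defining $V_i$ then give $F^{(i)}=0$. $\square$

### 3.2 From the inequalities to typical weights

**Lemma 4.** *Under (B), each of the events*
$$
\nu_\eta<\frac{n-(d-1)m}d,\qquad \nu_{1/\eta}>\frac{n+(d-1)m}d
$$
*has probability at most $2d^2\eta N\|W^m\|/\delta$.*

*Proof.* The superlevel sets of a unimodal density are intervals. If the density is bounded by $1/\delta$, a translation by $h$ therefore moves it by at most $|h|/\delta$ in total variation.

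A shear is a composition of $N$ bijections. Each translates one entry of $w$ by an amount determined by the other entries. Condition on those entries and use the triangle inequality. The shear then moves the law of $w$ by at most
$$
\frac\ell\delta\,\max_i\mathbb E\sum_k|(W^mw_i)_k|\le\frac{\ell N\|W^m\|}\delta=:\varepsilon.\tag{S6}
$$

We now adapt Poincaré's recurrence argument. Let $\mathcal B$ be the first event, and put
$$
\mathcal G_i=\{w:\Phi_i^tw\in\mathcal B\text{ for some integer }t\ge0\}.
$$
Then $\Phi_i^{-1}\mathcal G_i\subset\mathcal G_i$, and by (S6),
$$
\mathbb P(\mathcal G_i\setminus\Phi_i^{-1}\mathcal G_i)=\mathbb P(\mathcal G_i)-\mathbb P(\Phi_i^{-1}\mathcal G_i)\le\varepsilon.
$$
A point $w\in\mathcal B$ belongs to every $\mathcal G_i$. If it also belonged to every $\Phi_i^{-1}\mathcal G_i$, there would be $t_i\ge1$ with $\Phi_i^{t_i}w\in\mathcal B$ for all $i$, contradicting (S4). Thus $\mathbb P(\mathcal B)\le(d-1)\varepsilon$.

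The same argument with $\Psi_i$ and (S5) bounds the second event. $\square$

### 3.3 Proof of Theorem 2

*(a)* Take $\eta=4N\sqrt{r(1+T)}$ and $m=\lceil TL+\frac T2\log_+r\rceil$. By (A) and Lemma 4, $\nu_\eta\ge(n-(d-1)m)/d$ except with probability $p/2$. This event does not depend on the noise.

On a subspace of dimension $\nu_\eta$ we have $\|f_v\|\le\|f_1\|/\eta$. There Lemma 2 gives $\langle\xi_F^2\rangle\le\|f_1\|^2/(2N)$. For nonzero $F$ in this subspace, $y_F$ is therefore nonzero, and the squared sine of its angle with $\sum_kf_1(k)u_{-k}$ is at most $1/(2N)$.

So $X$ has a subspace of dimension $\nu_\eta$ whose unit vectors satisfy $\langle(P_Uy)^2\rangle\ge1-1/(2N)$. By (S1), $M\ge\nu_\eta-1/2$, which proves Eq. (4).

*(b)* Besides the absence of correlation with $u$, we use only the following consequence of $S\ge sI$:
$$
\langle\xi_F^2\rangle\ge s\|f_v\|^2\qquad(F\in\mathcal K).\tag{S7}
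$$
Take $\eta=\sqrt{N/s}$ and $m=\lceil TL+\frac T2\log_+(1/s)\rceil$. By Lemma 4, $\nu_{1/\eta}\le(n+(d-1)m)/d$ except with probability $p/2$.

On a subspace of codimension $\nu_{1/\eta}$,
$$
\langle(P_Uy_F)^2\rangle=\|f_1\|^2\le\frac sN\|f_v\|^2\le\frac1N\langle y_F^2\rangle.
$$
By (S1), $M\le\nu_{1/\eta}+1$, which proves Eq. (5). $\square$

### 3.4 Proof of the Corollary

Take $p=1/N$. It suffices to prove (S7) for the unscaled noise with $s=e^{-o(N)}$. We use an estimate of Erdős–Turán type [17] and include its proof.

Fix $0<\alpha<1$. Choose $\theta>0$ so that the complement of $\Omega=\{\omega:S(\omega)\ge\theta I\}$ has normalized measure at most $\alpha/4$. Let $h$ be a polynomial of degree less than $K$ with $\max_{|z|=1}|h|=1$. By the maximum principle for $h/z^K$, there is a point $z_0$ with $|z_0|=1-\alpha$ and $|h(z_0)|\ge(1-\alpha)^K$.

The Poisson kernel $\mathcal P$ at $z_0$ is at most $2/\alpha$, so $\beta=\int_\Omega\mathcal P\ge1/2$. Subharmonicity and Jensen's inequality give
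$$
K\log(1-\alpha)\le\int_\Omega\mathcal P\log|h|\le\frac\beta2\log\Big(\frac1\beta\int_\Omega\mathcal P|h|^2\Big).
$$
Hence $\int_\Omega|h|^2\ge\frac\alpha4(1-\alpha)^{4K}$. Applying this to each component, every filter $g$ supported on $k<K$ has noise variance at least $\frac{\theta\alpha}4(1-\alpha)^{4K}\|g\|^2$.

Truncate $f_v$ at $K=\lceil N+5NT\rceil$. By (S2), this changes both $\|f_v\|$ and $\langle\xi_F^2\rangle^{1/2}$ by $O(e^{-N})\|f_v\|$. For small $\alpha$ and large $N$, we obtain (S7) with $s=\frac{\theta\alpha}{16}(1-\alpha)^{4K}$. Since $\alpha$ is arbitrarily small, the claim follows. $\square$

## 4. Ring networks

Let $\rho=e^{-1/T}$ and $W=\rho\Pi$. Consider first the weights $w_i=\rho^{b_i}g_i$, with real numbers $b_i$.

Assign the energy $\epsilon_\sigma=k+b_i$ to the coordinate $\sigma=(i,k)$ of $(\ell^2)^d$. Let $I_0=\{(i,k):k<n_i\}$ consist of $N$ coordinates of lowest energy, with ties resolved toward smaller $i$. Let $P$ project onto $\mathcal K$, and let $P_0$ project onto the coordinates in $I_0$.

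**Lemma 5.** *Almost surely $n=N$. For fixed $T$ and $d$, $\mathbb E\|P-P_0\|_1=o(N)$ uniformly in the $b_i$.*

*Proof.* For a set $I$ of $N$ coordinates, let $\Delta_I=\det(\Pi^kg_i)_{(i,k)\in I}$. Hadamard's inequality gives $\Delta_I^2\le(\sum_i|g_i|^2)^N$, so $\mathbb E\log\max_I\Delta_I^2\le N\log(dN)$.

To bound $\Delta_{I_0}$ from below, index the standard basis of $\mathbb R^N$ modulo $N$, so that $\Pi e_j=e_{j+1}$. Write
$$
(g_1,\dots,g_d)=g^\perp+t\,(e_0,e_{n_1},e_{n_1+n_2},\dots),
$$
where $t\sim\mathcal N(0,1/d)$ is independent of $g^\perp$. Up to sign, $\Delta_{I_0}$ is a monic polynomial of degree $N$ in $t$. Since $t$ has a bounded density, $\mathbb E\log|t-\zeta|\ge-C$ for all $\zeta\in\mathbb C$. Thus $\mathbb E\log\Delta_{I_0}^2\ge-CN$. In particular, $n=N$ almost surely.

The space $\mathcal K$ is the row space of the matrix with columns $\rho^{\epsilon_\sigma}\Pi^kg_i$. The Cauchy–Binet formula gives the usual determinantal representation [18]:
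$$
P_{\sigma\sigma}=\sum_{I\ni\sigma}\pi_I,\qquad \pi_I=\frac{\rho^{2H(I)}\Delta_I^2}{\sum_{I'}\rho^{2H(I')}\Delta_{I'}^2},\qquad H(I)=\sum_{\sigma\in I}\epsilon_\sigma-\sum_{\sigma\in I_0}\epsilon_\sigma.
$$
If $\epsilon_*$ is the largest energy in $I_0$, then $H(I)=\sum_{\sigma\in I\triangle I_0}|\epsilon_\sigma-\epsilon_*|$. Consequently,
$$
\sum_I\rho^{H(I)}\le\prod_\sigma\big(1+\rho^{|\epsilon_\sigma-\epsilon_*|}\big)\le e^{2d/(1-\rho)}.
$$
By Jensen's inequality,
$$
\frac1T\sum_I\pi_IH(I)\le\log\sum_I\pi_I\rho^{-H(I)}\le\log\frac{\max_I\Delta_I^2}{\Delta_{I_0}^2}+\frac{2d}{1-\rho}.
$$
The right side has expectation $O(N\log N)$.

An energy interval of length $x$ contains at most $d(x+1)$ coordinates. Thus $j=|I\setminus I_0|$ satisfies $H(I)\ge j^2/(2d)-j$. It follows that
$$
\mathbb E\|P-P_0\|_2^2=2\,\mathbb E\sum_I\pi_I|I\setminus I_0|=O\big(\sqrt{N\log N}\big).
$$
Finally, $\|P-P_0\|_1\le\sqrt{2N}\,\|P-P_0\|_2$. $\square$

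**Proof of Theorem 3(a).** By the reductions in Sec. 2.2, we may assume that the spectrum is absolutely continuous and that $S\ge s$ is a trigonometric polynomial.

Apply Lemma 5 with $b_1=0$ and $b_2=aN$. The response space of the network in the theorem is the image of $\mathcal K$ under $\Lambda(f_1,f_2)=(f_1,f_1+f_2)$. Hence
$$
M=\operatorname{tr}\big[PEP\,(P\Xi P+1-P)^{-1}\big],\qquad \Xi=\Lambda^\top\operatorname{diag}(1,S)\,\Lambda.
$$
Both $\Xi$ and its inverse are bounded, so this expression is Lipschitz in $P$ for the trace norm. We may replace $P$ by $P_0$ at an expected cost of $o(N)$.

The space $\Lambda(\operatorname{ran}P_0)$ is $D$-invariant and has the orthonormal basis
$$
(z^k,0),\ (0,z^k)\quad(k<n_2),\qquad (z^k,z^k)/\sqrt2\quad(n_2\le k<n_1).
$$
These three families have $q_j=1$, $0$, and $1/2$, respectively, and all have $|\hat F_j|=1$. By Sec. 2.1, the trace equals
$$
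n_2+(n_1-n_2)\int\frac1{1+S}+O(1).
$$
Since $n_2/N\to(1-a_*)/2$ and $n_1+n_2=N$, Eq. (7) follows. $\square$

**Proof of Theorem 3(b).** Absorb the noise amplitude into the weights, so that $b_1=0$ and $b_i=aN$ for $i\ge2$. By (S1), $M=\sum_kP_{(1,k),(1,k)}$. This differs from $n_1$ by at most $\|P-P_0\|_1$.

When all pathways are occupied in $I_0$, we have $n_1=n_i+aN+O(1)$ for $i\ge2$ and $\sum_in_i=N$. In general, $n_1/N$ tends to $(1+(d-1)a)/d$ clipped to $[0,1]$. $\square$

**Proof of Theorem 3(c).** Suppose that $T=o(N)$. Fix $\eta$ and take $m=\lceil\sqrt{NT}\rceil$, so that $m=o(N)$ and $\|W^m\|\to0$.

In a suitable real orthonormal basis, $W$ is block diagonal with blocks of size at most two, and the weights in different blocks are independent. A shear acts on each block separately. By (S6) applied to one block, it moves that block's law by $o(1)$ in total variation. We can therefore couple the sheared weights to a copy of $w$ so that they differ in $o(N)$ blocks on average.

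Readouts that vanish on those blocks have the same response for both sets of weights. Hence a shear changes $\mathbb E\nu_\eta$ and $\mathbb E\nu_{1/\eta}$ by $o(N)$. Taking expectations in Lemma 3 gives
$$
\mathbb E\nu_\eta\ge N/2-o(N),\qquad \mathbb E\nu_{1/\eta}\le N/2+o(N).
$$
For white noise of power $r$ we have $M=\sum_jq_j/(q_j+(1-q_j)r)$, and so
$$
\nu_\eta-\frac{rN}{\eta^2}\le M\le\nu_{1/\eta}+\frac N{r\eta^2}.
$$
Letting $N\to\infty$ and then $\eta\to\infty$ proves $\mathbb EM/N\to1/2$.

Conversely, suppose that $T\ge bN$ along a subsequence, with $b>0$. Up to a common factor, $\|f_i\|^2=\sum_{k<N}\rho^{2k}(c^\top\Pi^kg_i)^2$, and $e^{-2/b}\le\rho^{2k}\le1$. Without the factors $\rho^{2k}$, both forms are circulant. Their eigenvalues are $|\hat g_i(j)|^2$, where $\hat g_i$ is the discrete Fourier transform. The min–max principle gives
$$
M\le\sum_j\frac1{1+re^{-2/b}|\hat g_2(j)/\hat g_1(j)|^2}.
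$$
Each quotient is a ratio of two independent real Gaussians or two independent complex Gaussians of equal variance. For large fixed $r$, the expectation of the sum is therefore at most $N/4$. $\square$

**The logarithmic error is necessary.** Fix $T$ and put $k=\lfloor\frac T4\log N\rfloor$. Let $W$ be the direct sum of a $k$-node ring and a zero matrix. Let $w_2$ be standard Gaussian. Independently, let $w_1$ have independent centered Gaussian entries, of variance $N/(2k)$ on the ring and $1/2$ elsewhere. For large $N$, (A) and (B) hold with $\kappa=\delta=1$, and $n\le k+2$.

Use unit white noise. Readouts supported on the ring see an effective noise power $2k/N\le e^{-2k/T}$. Since $M$ decreases with the noise power, Theorem 3(b) with $a=1$ gives $M\ge(1-o(1))k$ in probability. Hence
$$
M-\frac n2\ge\Big(\frac18-o(1)\Big)T\log N .
$$
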